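# Weighted Maximum Entropy and Its Limits for Unary Random Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-worlds method assigns to a query the limiting fraction of large models of a knowledge base in which the query holds. Grove, Halpern, and Koller computed this degree of belief by maximum entropy for unary, equality-free knowledge bases under five hypotheses, including uniqueness and stability of the maximum-entropy point. They asked for more general conditions. We assume instead only that each conditional proportion binds one variable and that each approximate comparison is a sentence with its own tolerance. For almost all small tolerances there are then finitely many maximum-entropy points, all nondegenerate. The degree of belief in any first-order query, whenever it exists, is the limit of an explicitly weighted average over these points. We also settle their stability conjecture. It holds when conditional proportions bind one variable and comparisons are neither negated nor nested. It fails once one conditional proportion binds two variables. Degrees of belief for unary knowledge bases then become uncomputable, even when they are known to be 0 or 1.

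## 1. Introduction

An agent studying birds may know that few birds are penguins, that few penguins fly, and that Tweety is a penguin. How strongly should it believe that Tweety flies? The *random-worlds method* answers by counting. Among the models of size $N$ that satisfy the knowledge base $KB$, with statistical statements read up to tolerances $\tau$, it finds the fraction that satisfy the query. It then lets $N$ grow and $\tau$ shrink. Bacchus, Grove, Halpern, and Koller (1996) discuss the merits of this method. Our concern is how to compute its answers.

If $KB$ is unary, almost all its models have nearly the greatest entropy that $KB$ permits. Paris and Vencovská (1989) used this to compute degrees of belief from linear constraints. Grove, Halpern, and Koller (1994), henceforth GHK, treated a much richer language. Their Theorem 4.28 is the most general result of this kind known to us. It makes five assumptions:

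1. The maximum-entropy point at zero tolerance is unique.
2. The facts known about individuals have positive probability at that point.
3. Those facts are *separable* from the rest of $KB$.
4. $KB$ is *essentially positive*.
5. $KB$ is *stable*.

The second assumption already excludes Tweety. GHK left open whether substantially more general conditions exist. They also conjectured, in their footnote 9, that the problem stability guards against never arises.

We address both questions. Our main result, Theorem 4.2, has none of the five assumptions. It requires that conditional proportions bind one variable, and that comparisons be sentences with distinct tolerances, as GHK recommend for unrelated measurements. It gives the value of every first-order degree of belief that exists, as a limit of weighted averages over maximum-entropy points. Existence cannot be guaranteed in this generality. Theorem 4.4 describes the possible oscillation in $N$, and Theorem 4.5 is an existence theorem that contains GHK's. Theorem 3.3 proves the stability conjecture for positive knowledge bases with one-variable conditioning. Theorem 5.1 refutes it in general and shows that no algorithm computes degrees of belief for the full unary language.

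Our counting argument belongs to the theory of sharp large deviations, where lattice oscillations and curvature-dependent constants are familiar (Bahadur & Ranga Rao, 1960; Iltis, 1995; Barbe & Broniatowski, 2004). Explicit constants require nondegenerate maxima. The usual way to obtain these is to perturb the objective as well as the constraints (Spingarn & Rockafellar, 1979), but we cannot perturb entropy. We show, using a transcendence theorem of Ax (1971), that varying the tolerances suffices.

Grendár (2004) asserts that several proper entropy maximizers share the conditional probability equally. Example 4.7 shows that this cannot be assumed for random worlds. Other recent work concerns different models, such as constraints on the probabilities of sentences (Landes, Rafiee Rad, & Williamson, 2021) and Markov logic networks (Tousinejad & Koponen, 2026).

Section 2 fixes the framework, and Section 3 studies maximum-entropy points. Section 4 computes degrees of belief, and Section 5 gives the negative result. The proofs are in the appendices.

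## 2. Technical preliminaries

### 2.1 The language

Fix a finite vocabulary of predicates and constants. Knowledge bases are sentences of GHK's language $\mathcal L_1^\approx$. It extends first-order logic over unary predicates and constants, without equality, by *comparisons* $\zeta\preceq_i\zeta'$ and $\zeta\approx_i\zeta'$. Here $\zeta,\zeta'$ are polynomials with rational coefficients in *proportion terms* $\|\psi\|_{\vec x}$ and $\|\psi\mid\theta\|_{\vec x}$, where $\psi,\theta$ are formulas. The first term denotes the fraction of tuples $\vec x$ satisfying $\psi$. The second denotes that fraction among the tuples satisfying $\theta$.

Given tolerances $\tau_i>0$, the two comparisons mean $\zeta-\zeta'\le\tau_i$ and $|\zeta-\zeta'|\le\tau_i$. As in GHK, a comparison is true if one of its terms conditions on an empty set. We write $\tau$ for the finite vector of tolerances in use. "Almost all $\tau$" refers to Lebesgue measure.

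**Definition 2.1:** A knowledge base

- is *plain* if every conditional proportion term binds one variable;
- has *independent tolerances* if its comparisons have no free variables and different comparisons have different subscripts;
- is *positive* if no comparison occurs inside a proportion term or under an odd number of negations. ∎

The first two conditions together still allow negation, disjunction, quantifiers, nested closed comparisons, nonlinear statistics, unconditional proportions over tuples, and constants in any position.

A *query* is a first-order sentence. It may use equality and predicates of any arity.

### 2.2 Degrees of belief

A *world* of size $N$ is a model with domain $\{1,\dots,N\}$. Let $\Pr_N^\tau(\varphi|KB)$ be the fraction of the worlds satisfying $KB$ at tolerance $\tau$ that also satisfy $\varphi$. Its limit in $N$, if any, is $\Pr_\infty^\tau(\varphi|KB)$. The *degree of belief* $\Pr_\infty(\varphi|KB)$ exists if the lim inf and lim sup in $N$ approach a common value as $\tau\to0$, and it is that value. Following GHK, we assume that for each sufficiently small $\tau$, $KB$ has models of all large sizes.

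The *atoms* $A_1,\dots,A_K$ are the complete conjunctions of unary predicates and their negations. A world $W$ determines the probability vector $u(W)$ of the proportions of the atoms. Its *entropy* is $H(u)=-\sum_j u_j\ln u_j$, and we write $H_2(t)=H(t,1-t)$. Let $\sigma(u)$ be the support of $u$, and let $U_\sigma$ be the set of probability vectors with support exactly $\sigma$. For an assignment $\alpha$ of atoms to constants, put $F_\alpha(u)=\prod_c u_{\alpha(c)}$.

Queries enter through the following known form of the 0-1 law (Fagin, 1976; Grove, Halpern, & Koller, 1996; GHK, Proposition D.4).

**Lemma 2.2:** *Given a query $\varphi$, a nonempty set $\sigma$ of atoms, and an assignment $\alpha$ into $\sigma$, one can compute a rational $q(\varphi;\sigma,\alpha)$ with the following property. Let $u^N\in U_\sigma$ be points of worlds of size $N\to\infty$, with $u^N\to v\in U_\sigma$. Among the worlds with point $u^N$ and constants placed according to $\alpha$, the fraction satisfying $\varphi$ tends to $q(\varphi;\sigma,\alpha)$. Only the values of $\alpha$ on constants in $\varphi$ matter.*

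For a query such as $P(c)$, the number $q$ is its truth value under $\alpha$.

## 3. Maximum-entropy points

### 3.1 From formulas to cells

We use a disjoint version of GHK's canonical form. Fix $\sigma$, and an assignment $\alpha$ of atoms in $\sigma$ to all constants. An *instance* is a comparison in $KB$ together with a choice of atoms in $\sigma$ for its free variables. Let $\epsilon$ assign truth values to the instances. The triple $(\sigma,\alpha,\epsilon)$ then evaluates every subformula of $KB$, with variables ranging over $\sigma$.

Each proportion term becomes a function on $U_\sigma$. An unconditional term is the sum of $u_{j_1}\cdots u_{j_k}$ over the tuples of atoms that make its formula true. A conditional term is a quotient of two such sums, and its denominator is either identically zero or positive throughout $U_\sigma$. For an instance $j$ with subscript $i(j)$, let $G_j$ be the resulting function $\zeta-\zeta'$ or $|\zeta-\zeta'|$. If a denominator is zero, let $G_j=0$.

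**Definition 3.1:** A *cell* is a triple $C=(\sigma,\alpha,\epsilon)$ that evaluates $KB$ to true. Its *region* is

$$R_C(\tau)=\{u\in U_\sigma:\ \text{for every }j,\ G_j(u)\le\tau_{i(j)}\text{ iff }\epsilon(j)\text{ is true}\}.$$

A world *lies in* $C$ if its point is in $R_C(\tau)$ and its constants are placed according to $\alpha$. ∎

By induction on subformulas, a world satisfies $KB$ iff it lies in some cell, and that cell is unique. The closure of $\bigcup_C R_C(\tau)$ is GHK's solution space $S^\tau[KB]$. Let $s(\tau)$ be the maximum of $H$ on this space, and let $\mathcal Q(\tau)$ be the set of points attaining it.

### 3.2 Safety

**Definition 3.2:** A *peak* is a pair $(C,v)$, where $C=(\sigma,\alpha,\epsilon)$ is a cell and $v\in\mathcal Q(\tau)$ lies in the closure of $R_C(\tau)$. We call $KB$ *safe at $\tau$* if $v\in U_\sigma$ for every peak. ∎

This says that all maximum-entropy points are safe in the sense of GHK's Definition 4.23. Stability requires in addition that they all have the same support.

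GHK conjectured that, for small $\tau$, almost all models near a maximum-entropy point $v$ have exactly the atoms in $\sigma(v)$ nonempty. Safety gives this for *every* model in a small enough neighborhood of $v$, because there are only finitely many cells.

**Theorem 3.3:** *Let $KB$ be plain.*

*(a) If $KB$ has independent tolerances, it is safe at almost all small $\tau$.*

*(b) If $KB$ is positive, it is safe at all sufficiently small $\tau$.*

The idea is that giving mass $\eta$ to vanishing atoms gains entropy of order $\eta\ln(1/\eta)$, and can be done while changing each statistic by only $O(\eta)$. Plainness alone is not enough.

**Example 3.4:** Let $r_i=\|P_i(x)\|_x$ and $\delta=\frac14-r_1$. Consider

$$\exists x\,P_3(x)\ \wedge\ (r_2\preceq_1\tfrac12)\ \wedge\ \neg(r_2+\delta^3-r_3\preceq_1\tfrac12).$$

It forces $0<r_3<\delta^3$ and $r_2>\frac12+\tau_1-\delta^3$. For $\tau_1\le\frac15$, the entropy is at most

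$$H_2(\tfrac14)+H_2(\tfrac12+\tau_1)-\delta\ln3+H_2(\delta^3)+\delta^3 .$$

Since $H_2(\delta^3)+\delta^3\le\delta/2$ for $\delta\le\frac14$, the maximum is reached in the limit $\delta=r_3=0$. Yet $P_3$ is nonempty in every model. ∎

### 3.3 Nondegeneracy

Suppose that $KB$ has independent tolerances, so that instances can be identified with subscripts. Let $(C,v)$ be a peak with $v\in U_\sigma$. Number the atoms of $\sigma$ as $0,\dots,d$, and use $u_1,\dots,u_d$ as Euclidean coordinates on $U_\sigma$. Call $i$ *active* if $G_i(v)=\tau_i$. Let $J$ be the matrix whose rows are the gradients of the active $G_i$ at $v$, and let $T=\ker J$. A vector $k\in\mathbb Z^d$ is *resonant* if it lies in the row space of $J$.

**Theorem 3.5:** *Let $KB$ be plain, with independent tolerances. For almost all small $\tau$, $KB$ is safe, $s$ is differentiable, and there are finitely many peaks. Moreover, put $\lambda_i=\partial s/\partial\tau_i$, $I=\{i:\lambda_i\ne0\}$, and $m=|I|$. At every peak:*

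*(a) the active set is $I$, the rank of $J$ is $m$, and $\nabla H(v)=\sum_{i\in I}\lambda_i\nabla G_i(v)$;*

*(b) the form $M=\sum_{i\in I}\lambda_i\nabla^2G_i(v)-\nabla^2H(v)$ has a positive definite restriction $M_T$ to $T$;*

*(c) $k\cdot v\notin\mathbb Z$ for every nonzero resonant $k$.*

We call such $\tau$ *generic*. At a generic tolerance all peaks have the same active set and multipliers. Their numbers of worlds therefore have the same order of magnitude, and constant factors determine the answer.

## 4. Computing degrees of belief

### 4.1 The weighted formula

**Definition 4.1:** Let $\tau$ be generic. For a peak $p=((\sigma,\alpha,\epsilon),v)$, put

$$w_p=\frac{F_\alpha(v)}{\sqrt{\det(JJ^{\mathsf T})\,\det(M_T)\,\prod_{j\in\sigma}v_j}},\qquad q_p=q(\varphi;\sigma,\alpha).$$

Here $\det M_T$ is taken in an orthonormal basis, and empty determinants are 1. Define

$$B^\tau(\varphi|KB)=\frac{\sum_p w_p\,q_p}{\sum_p w_p}.\qquad∎$$

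The *mean* of a sequence $a_N$ is $\lim_n\frac1n\sum_{N\le n}a_N$.

**Theorem 4.2:** *Let $KB$ be plain, with independent tolerances, and let $\tau$ be generic. There are sequences $\omega_p(N)$, each of mean 1 and eventually bounded between positive constants, such that for every query $\varphi$,*

$$\Pr\nolimits_N^\tau(\varphi|KB)=\frac{\sum_p w_p\,\omega_p(N)\,q_p}{\sum_p w_p\,\omega_p(N)}+o(1).\tag{1}$$

*Furthermore:*

*(a) $\liminf_N\Pr_N^\tau(\varphi|KB)\le B^\tau(\varphi|KB)\le\limsup_N\Pr_N^\tau(\varphi|KB)$.*

*(b) If no peak has a nonzero resonant vector, then $\Pr_\infty^\tau(\varphi|KB)$ exists and equals $B^\tau(\varphi|KB)$.*

*(c) Whenever the degree of belief exists,*

$$\Pr\nolimits_\infty(\varphi|KB)=\lim_{\tau\to0,\ \tau\text{ generic}}B^\tau(\varphi|KB).$$

Unlike GHK's formula, (c) retains a limit in $\tau$. Their Example 4.17 shows that the solution space at $\tau=0$ cannot determine the answer in this generality.

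The formula is effective relative to the theory of the real exponential field $\mathbb R_{\exp}$. That theory is decidable if Schanuel's conjecture holds (Macintyre & Wilkie, 1996).

**Corollary 4.3:** *An algorithm with an oracle for the theory of $\mathbb R_{\exp}$ decides whether $\Pr_\infty(\varphi|KB)\ge r$, given a rational $r$, a query $\varphi$, and a plain $KB$ with independent tolerances for which this degree of belief exists.*

### 4.2 Existence of the limit

The factors $\omega_p$ arise because proportions are multiples of $1/N$. Their Fourier coefficients are explicit. Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. At a peak $p$, let

$$\kappa(x)=\tfrac12\bigl(\nabla^2G_i(v)(x,x)\bigr)_{i\in I},$$

and let $X$ be the Gaussian vector on $T$ with density proportional to $\exp(-M(x,x)/2)$. For $\theta\in\mathbb R/\mathbb Z$, Theorem 3.5(c) leaves at most one resonant $k=J^{\mathsf T}\mu$ with $k\cdot v\equiv\theta$. If there is one, put

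$$\gamma_p(\theta)=\mathbb E\bigl[e(\mu\cdot\kappa(X))\bigr]\prod_{i\in I}\frac{\lambda_i}{\lambda_i-2\pi\sqrt{-1}\,\mu_i}.$$

Otherwise put $\gamma_p(\theta)=0$. In particular, $\gamma_p(0)=1$.

**Theorem 4.4:** *Under the hypotheses of Theorem 4.2, for every real $b$ and every $\theta$,*

$$\Bigl|\sum_p w_p(q_p-b)\gamma_p(\theta)\Bigr|\le\Bigl(\sum_p w_p\Bigr)\limsup_N\bigl|\Pr\nolimits_N^\tau(\varphi|KB)-b\bigr|.\tag{2}$$

*The left side vanishes for all $\theta$ iff $\Pr_N^\tau(\varphi|KB)\to b$ along a set of $N$ of density one.*

The next result applies at nongeneric tolerances too, and permits shared subscripts. Following GHK, $KB$ is *separable* for $\varphi$ if it has the form $\psi\wedge KB'$, where $\psi$ has no quantifiers or comparisons and $KB'$ mentions no constant of $\varphi$ or $\psi$. In that case put

$$F_{\varphi|\psi}(v)=\frac{\sum_\alpha F_\alpha(v)\,q(\varphi;\sigma(v),\alpha)}{\sum_\alpha F_\alpha(v)}.$$

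Here $\alpha$ ranges over the assignments of atoms in $\sigma(v)$ to the constants of $\varphi$ and $\psi$ that satisfy $\psi$.

**Theorem 4.5:** *Let $KB\in\mathcal L_1^\approx$ be separable for $\varphi$. At every sufficiently small $\tau$ at which $KB$ is safe, $F_{\varphi|\psi}$ is defined throughout $\mathcal Q(\tau)$. All limit points of $\Pr_N^\tau(\varphi|KB)$ lie between its infimum and supremum on $\mathcal Q(\tau)$.*

This contains GHK's Theorem 4.28 on first-order queries. Under their hypotheses $KB$ is safe, and all points of $\mathcal Q(\tau)$ have one support $\sigma^*$. By their Proposition 4.6, these points converge to the maximum-entropy point at $\tau=0$. With $\sigma^*$ held fixed, our quotient is continuous there, since they assume its denominator positive.

**Corollary 4.6:** *Let $KB$ be plain, positive, and separable for $\varphi$. Suppose it has a unique maximum-entropy point $v_\tau$ for each small $\tau>0$. Then $\Pr_\infty^\tau(\varphi|KB)=F_{\varphi|\psi}(v_\tau)$ for all sufficiently small $\tau$. If only one subscript occurs, $\Pr_\infty(\varphi|KB)$ exists.*

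### 4.3 Unequal weights and oscillation

**Example 4.7:** With $r_i=\|P_i(x)\|_x$, let $KB$ be

$$r_1(r_2-\tfrac12)^2-r_3^2(r_1-\tfrac12)^2\ \preceq_1\ -\tfrac1{64}.$$

There are two maximum-entropy points, with $r_2=\frac12$ and $r_1=r_\pm=\frac12\pm\delta$. Negating $P_1$ exchanges them, so one might expect a degree of belief of $\frac12$ in $P_1(c)$. But the constraint has different curvature at the two points. The degree of belief exists and is

$$\Pr\nolimits_\infty(P_1(c)|KB)=\frac{\sum_\pm r_\pm(2+\lambda r_\pm)^{-1/2}}{\sum_\pm(2+\lambda r_\pm)^{-1/2}}<\frac12,$$

where $r_\pm$ and the multiplier $\lambda>0$ are taken at $\tau=0$.

If $r_3$ is replaced by the number $\frac12$, the probability oscillates in $N$ and the degree of belief does not exist. Thus the proviso in Theorem 4.2(c) is needed even for a single comparison. Both claims are verified in Appendix B. ∎

## 5. Beyond one-variable conditioning

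GHK observed that non-unary knowledge bases make degrees of belief undecidable. We show that unary ones do too, as soon as we may condition on a set of pairs.

**Theorem 5.1:** *From a nonconstant integer polynomial $g$ one can compute a knowledge base $KB_g\in\mathcal L_1^\approx$ and a unary, equality-free query $\varphi$ such that:*

*(a) $KB_g$ is positive and has one comparison. One of its conditional proportions binds two variables, and the others bind one.*

*(b) For all small $\tau$ there is a unique maximum-entropy point $v$, and no model of $KB_g$ has exactly the atoms in $\sigma(v)$ nonempty.*

*(c) $\Pr_\infty(\varphi|KB_g)$ is 1 if $g$ has a zero in the nonnegative integers, and 0 otherwise.*

Part (b) refutes the stability conjecture even for positive knowledge bases. Hilbert's tenth problem is unsolvable (Matiyasevich, 1970), so by (c) no algorithm approximates these degrees of belief with error less than $\frac12$. The construction forces a few atoms to have bounded size. The maximum-entropy point does not record those sizes, and they encode a zero of $g$ if there is one.

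## 6. Conclusion

For plain unary knowledge bases with independent tolerances, maximum entropy with explicit weights determines every first-order degree of belief that exists. Without plainness, the values are uncomputable. We have not found the weights when tolerances are shared, nor an effective test for the existence of the final limit in $\tau$. Our results also say nothing about non-unary knowledge bases.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 2.2:** The constants are distinct with probability tending to 1. Given that they are, their non-unary atomic description $D$ is uniformly distributed. For each $D$, consider the theory asserting $D$, $\alpha$, distinctness of the constants, emptiness of the atoms outside $\sigma$, and the extension axioms. These say that for any finite set of elements including the constants, each atom in $\sigma$ contains a new element with any prescribed non-unary relations to itself and that set.

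This theory is complete by the back-and-forth argument, and hence decidable. Each atom in $\sigma$ has linearly many elements, so each axiom fails with probability at most $N^{O(1)}e^{-\Omega(N)}$. Take $q$ to be the fraction of descriptions $D$ whose theory proves $\varphi$. ∎

Below, *definable* means definable in $\mathbb R_{\exp}$, which is o-minimal (Wilkie, 1996). We use these standard consequences (van den Dries, 1998; for analyticity, van den Dries & Miller, 1994):

- A definable set with empty interior is null, and a definable function is analytic off such a set.
- A definable function of one variable is piecewise analytic and monotone, with finitely many pieces.
- Definable surjections have definable sections.
- A point in the closure of a definable set is the limit of a definable curve in that set.
- The finite members of a definable family of sets have bounded size.

Entropy is definable, and therefore so are $s$, the peaks, and the set of safe tolerances.

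**Proof of Theorem 3.3:** Suppose $(C,v)$ is a peak at $\tau$ and $\sigma_0=\sigma\setminus\sigma(v)$ is nonempty. For $u\in U_\sigma$, let $\bar u$ and $\hat u$ be its normalized restrictions to $\sigma(v)$ and $\sigma_0$. Given a small $\eta>0$, choose $u\in R_C(\tau)$ with $|u-v|\le\eta$ and $H(\bar u)\ge s(\tau)-\eta$. Put $u'=(1-\eta)\bar u+\eta\hat u\in U_\sigma$. Then $|u'-u|=O(\eta)$, and

$$H(u')\ge H_2(\eta)+(1-\eta)H(\bar u)\ge s(\tau)+\eta\ln(1/\eta)-O(\eta).\tag{3}$$

By plainness, each conditional proportion has the form $\sum_{j\in X}u_j/\sum_{j\in Y}u_j$ with $X\subseteq Y$. If $Y\subseteq\sigma_0$, it has the same value at $u$ and $u'$. Otherwise it is Lipschitz near $v$. All proportions lie in $[0,1]$, so $|G_j(u')-G_j(u)|\le c\eta$ for all $j$, with $c$ independent of $\eta$.

(a) Put $\tau'_i=\tau_i+G_i(u')-G_i(u)$. Then $u'\in R_C(\tau')$ and $|\tau'-\tau|=O(\eta)$. By (3), $s$ is not differentiable at $\tau$. Such $\tau$ form a null set.

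(b) By positivity, the $G_j$ do not depend on $\epsilon$, and making more instances true preserves $KB$. Hence $s$ is nondecreasing, and $u'\in S^{\tau+c\eta\mathbf 1}[KB]$. By (3),

$$\bigl(s(\tau+\eta\mathbf 1)-s(\tau)\bigr)/\eta\to\infty\quad\text{as }\eta\downarrow0.\tag{4}$$

Suppose unsafe tolerances accumulate at 0. As in GHK's Lemma B.5, select a definable curve $\tau(t)$ of them that tends to 0 as $t\downarrow0$. Its coordinates are positive. So at some small $t$ they all have positive derivative, and $s(\tau(t))$ is differentiable. For some $c'$ and all small $\eta$, we then have $\tau(t)+\eta\mathbf 1\le\tau(t+c'\eta)$. Monotonicity gives $s(\tau(t)+\eta\mathbf 1)\le s(\tau(t))+O(\eta)$, contradicting (4). ∎

We next use the following case of Ax's (1971) Theorem 3. *If real analytic functions $y_1,\dots,y_k$ on a ball are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree over $\mathbb R$ at least $k$ plus the generic rank of their Jacobian.*

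**Lemma A.1:** *Let $G:U_\sigma\to\mathbb R^m$ be a rational map without poles, where $m\ge1$. For almost all $t\in\mathbb R^m$, the following hold at every $u\in G^{-1}(t)$, with $J=dG(u)$.*

*(i) $J$ has rank $m$.*

*(ii) If $\nabla H(u)=J^{\mathsf T}\lambda$, then all $\lambda_i$ are nonzero, and $M(u,\lambda)=\sum_i\lambda_i\nabla^2G_i(u)-\nabla^2H(u)$ is nonsingular on $\ker J$.*

*(iii) If $0\ne k\in\mathbb Z^d$ lies in the row space of $J$, then $k\cdot u\notin\mathbb Z$.*

**Proof:** Part (i) is Sard's theorem. If (iii) fails at $u$, then $u$ is a critical point of the restriction of $G$ to a hyperplane $k\cdot u=l$ with $l\in\mathbb Z$. There are countably many such hyperplanes, so Sard's theorem gives (iii) too.

For (ii), put

$$D(u,\Lambda)=\Lambda_1\cdots\Lambda_m\det\begin{pmatrix}M(u,\Lambda)&J^{\mathsf T}\\J&0\end{pmatrix}.$$

When $J$ has rank $m$, the determinant is nonzero iff $M(u,\Lambda)$ is nonsingular on $\ker J$. This holds at $\Lambda=0$, because $\nabla^2H$ is negative definite. Thus $D$ is a nonzero polynomial in $\Lambda$. Its coefficients are rational in $u$, since $\nabla^2H$ is rational.

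The values $t$ at which (i) holds and (ii) fails form a definable set. If it is not null, it contains a ball carrying analytic functions $u(t),\lambda(t)$ with

$$G(u(t))=t,\qquad\nabla H(u(t))=J^{\mathsf T}\lambda(t),\qquad D(u(t),\lambda(t))=0.$$

Put $y_j=\ln(u_j/u_0)=-\partial H/\partial u_j$. Let $\mathbb F$ be the function field $\mathbb R(u_1,\dots,u_d)=\mathbb R(e^{y_1},\dots,e^{y_d})$. After renumbering, let $y_1,\dots,y_k$ be a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. Every $e^{y_j}$ is algebraic over $\mathbb R(e^{y_1},\dots,e^{y_k})$, so $\mathbb F$ has transcendence degree at most $k$.

The Jacobian of $y_1,\dots,y_k$ has the same rank as that of $y_1,\dots,y_d$. This rank is $m$, since $G(u(t))=t$. The multiplier equation puts every $y_j$ in $\mathbb F(\lambda_1,\dots,\lambda_m)$. By Ax's theorem, that field has transcendence degree at least $k+m$. Hence the $\lambda_i$ are algebraically independent over $\mathbb F$. This contradicts $D(u,\lambda)=0$. ∎

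**Proof of Theorem 3.5:** An active $G_i$ has value $\tau_i>0$, so locally its absolute value sign, if any, can be replaced by a fixed sign. Apply Lemma A.1 to every cell, every nonempty set of subscripts, and every choice of signs. Discard the exceptional tolerances, the unsafe ones, and those where $s$ is not differentiable. Together they form a null set.

Take a remaining $\tau$ and a peak $(C,v)$. For now, let $I$ denote its active set. Write $z_T$ for the orthogonal projection of $z$ onto $T$. By Lemma A.1(i),

$$x=(u-v)_T,\qquad y=G_I(u)-\tau_I$$

are analytic coordinates near $v$. The closure of $R_C(\tau)$ is locally given by one sign condition on each $y_i$.

Since $v$ maximizes $H$ on $\{y=0\}$, we have $\nabla H(v)=J^{\mathsf T}\lambda$ for some $\lambda$. The Hessian of $H$ on $\{y=0\}$ is $-M_T$, and it is negative semidefinite. By Lemma A.1(ii), or by strict concavity if $I$ is empty, $M_T$ is positive definite and all $\lambda_i\ne0$. Since $\partial H/\partial y_i=\lambda_i$ at $v$, the sign conditions must be $\lambda_iy_i\le0$.

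Moving first in $x$ and then in $y$ gives $H(u)\le s(\tau)-c(|x|^2+|y|)$ in the closed region near $v$, for some $c>0$. Also $J(u-v)=y+O(|x|^2+|y|^2)$. With a smaller $c$, therefore,

$$H(u)\le s(\tau)-c\bigl(|(u-v)_T|^2+|J(u-v)|\bigr).\tag{5}$$

So the peaks of each cell are isolated, and by compactness there are finitely many.

For $\tau'$ near $\tau$, the point with coordinates $(0,\tau'_I-\tau_I)$ lies in the closure of $R_C(\tau')$. Thus

$$s(\tau')\ge s(\tau)+\lambda\cdot(\tau'_I-\tau_I)-O(|\tau'-\tau|^2).$$

Differentiability forces $\partial s/\partial\tau_i$ to equal $\lambda_i$ for $i\in I$ and 0 otherwise. This proves (a) and (b). Part (c) is Lemma A.1(iii), and is vacuous if $I$ is empty. ∎

## Appendix B. Proofs for Section 4

Let $h(N)$ be the number of interpretations of the constants and non-unary predicates on $N$ elements. A *trigonometric polynomial* is a finite linear combination of sequences $e(N\theta)$. The *upper mean* is defined like the mean, with lim sup in place of the limit.

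**Lemma B.1:** *Let $\tau$ be generic, let $p=(C,v)$ be a peak, and let $V$ be a small neighborhood of $v$. The number of worlds of size $N$ that lie in $C$ and have their point in $V$ is*

$$h(N)\,e^{Ns(\tau)}(2\pi N)^{-m/2}\Bigl(\prod_{i\in I}|\lambda_i|^{-1}\Bigr)\,w_p\,\omega_p(N),$$

*where:*

*(i) $\omega_p$ is eventually bounded between positive constants;*

*(ii) for every $\eta>0$ there is a trigonometric polynomial $t$ such that $|\omega_p-t|$ has upper mean below $\eta$;*

*(iii) $\omega_p(N)e(N\theta)$ has mean $\gamma_p(\theta)$;*

*(iv) $\omega_p(N)\to1$ if 0 is the only resonant vector.*

**Proof:** For $n\in\mathbb Z^d$, put

$$u=n/N,\qquad x=(n-Nv)_T/\sqrt N,\qquad a=J(n-Nv).$$

If $u\in V\cap R_C(\tau)$, the number of worlds in $C$ with point $u$ is $h(N)\binom{N}{Nu}F_\alpha(u)$, where $\binom{N}{Nu}$ is a multinomial coefficient. Write this number as

$$h(N)\,e^{Ns(\tau)}(2\pi N)^{-d/2}\Bigl(\prod_{j\in\sigma}v_j\Bigr)^{-1/2}F_\alpha(v)\,f_N(x,a),$$

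and put $f_N=0$ for other $n$. Stirling's formula and (5) give $f_N\le c'\exp(-c(|x|^2+|a|))$.

Let $y=a+\kappa(x)$. Uniformly for bounded $(x,a)$, Taylor's formula gives

$$N(G_I(u)-\tau_I)=y+o(1),\qquad N(H(u)-s(\tau))=\lambda\cdot y-\tfrac12M(x,x)+o(1).$$

Define

$$f(x,a)=\mathbf 1[\lambda_iy_i<0\text{ for all }i\in I]\ \exp\bigl(\lambda\cdot y-\tfrac12M(x,x)\bigr).$$

Then $f_N-f\to0$ uniformly on compact sets avoiding the closed null set $Z=\{\text{some }y_i=0\}$. Use the Fourier kernel $e(-\xi\cdot x-\mu\cdot a)$ on $T\times\mathbb R^m$. Substituting $y$ for $a$ shows that

$$\int f=\frac{(2\pi)^{(d-m)/2}}{\sqrt{\det M_T}\,\prod_i|\lambda_i|},$$

and that $\hat f(0,\mu)=\gamma_p(k\cdot v)\int f$ for resonant $k=J^{\mathsf T}\mu$. For a function $\phi$, put

$$\Sigma_N[\phi]=\det(JJ^{\mathsf T})^{1/2}N^{-(d-m)/2}\sum_{n\in\mathbb Z^d}\phi(x,a).$$

The stated count holds with $\omega_p(N)=\Sigma_N[f_N]/\int f$.

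*Smooth functions.* Write each $k\in\mathbb Z^d$ as $k_T+J^{\mathsf T}\mu(k)$. The map $z\mapsto(z_T,Jz)$ has Jacobian $\det(JJ^{\mathsf T})^{1/2}$. For a Schwartz function $\phi$, Poisson summation therefore gives

$$\Sigma_N[\phi]=\sum_{k\in\mathbb Z^d}e(-Nk\cdot v)\,\hat\phi(\sqrt N\,k_T,\mu(k)).$$

The terms are $O((1+|k|)^{-d-1})$ uniformly in $N$, and those with $k_T\ne0$ tend to 0. Hence

$$\Sigma_N[\phi]=\sum_{k\text{ resonant}}e(-Nk\cdot v)\,\hat\phi(0,\mu(k))+o(1).\tag{6}$$

The series converges absolutely. By Theorem 3.5(c) its frequencies are distinct modulo 1, so its mean is $\int\phi$.

*Approximation.* Fix a Schwartz function $g$ dominating $f$ and all $f_N$ for large $N$. Given $\eta>0$, choose a smooth cutoff $0\le\chi\le1$, compactly supported off $Z$, and then $\eta'>0$, so that

$$f^\pm=\chi f\pm\bigl(\eta'\chi+(1-\chi)g\bigr)$$

satisfy $\int(f^+-f^-)<\eta$. These are Schwartz functions with $f^-\le f\le f^+$. For large $N$ they also enclose $f_N$, so

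$$\Sigma_N[f^-]\le\Sigma_N[f_N]\le\Sigma_N[f^+].\tag{7}$$

By (6), the outer sequences are bounded and their difference has mean less than $\eta$. Also $|\hat f^\pm-\hat f|<\eta$. Since $\eta$ is arbitrary, (6) and (7) give (ii), (iii), (iv), and the upper bound in (i).

*Lower bound.* Choose a closed ball $B\subseteq\mathbb R^m$, of radius greater than $2\|J\|\sqrt d$, such that all $\lambda_iy_i<0$ whenever $|x|\le1$ and $a\in B$. On this compact set, $f_N$ is eventually bounded below by a positive constant. The real vectors $n$ with $|x|\le\frac12$ and $a$ in the concentric ball of half the radius have volume $\Theta(N^{(d-m)/2})$. Rounding them yields $\Omega(N^{(d-m)/2})$ lattice points in the compact set. This completes (i). ∎

**Proof of Theorems 4.2 and 4.4:** In each cell, choose disjoint small neighborhoods of its peaks. By compactness, the rest of its region has entropy at most $s(\tau)-c$ for some $c>0$. It therefore contributes at most $h(N)(N+1)^Ke^{N(s(\tau)-c)}$ worlds, which is negligible by Lemma B.1(i).

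The same argument applies to any smaller neighborhoods. So the points of the worlds counted at $p=(C,v)$ converge to $v$ in probability. By Lemma 2.2, the fraction of those worlds satisfying $\varphi$ tends to $q_p$. In Lemma B.1, the factors other than $w_p\omega_p(N)$ are the same for all peaks. This proves (1). Lemma B.1(iv) then gives Theorem 4.2(b).

Now put

$$\delta_N=\sum_p w_p(q_p-b)\omega_p(N)=\bigl(\Pr\nolimits_N^\tau(\varphi|KB)-b+o(1)\bigr)\sum_p w_p\omega_p(N).$$

Taking the mean of $\delta_Ne(N\theta)$ gives (2). Taking $\theta=0$, with $b$ midway between the lim inf and lim sup, gives Theorem 4.2(a). Part (c) follows because generic tolerances accumulate at 0.

By Lemma B.1(i), convergence to $b$ along a set of density one is equivalent to $|\delta_N|$ having mean 0. In that case every $\delta_Ne(N\theta)$ has mean 0. Conversely, suppose all these means vanish. Then $\delta_Nt(N)$ has mean 0 for every trigonometric polynomial $t$. So the upper mean of $\delta_N^2$ is at most $\sup_N|\delta_N|$ times the upper mean of $|\delta_N-t(N)|$. By Lemma B.1(ii), this can be made arbitrarily small. ∎

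**Proof of Corollary 4.3:** From $KB$ we can compute formulas of $\mathbb R_{\exp}$ defining the peaks and their weights, and Lemma 2.2 computes the $q_p$. Some integer bounds the number of peaks whenever that number is finite, and the oracle can find one. We can therefore write a definition of a function $B'$ that equals $B^\tau(\varphi|KB)$ at generic $\tau$.

By Theorem 4.2(c), the degree of belief is at least $r$ iff, for every $\eta>0$, the set of sufficiently small $\tau$ with $B'(\tau)<r-\eta$ has empty interior. This is a sentence of $\mathbb R_{\exp}$. ∎

**Proof of Theorem 4.5 and Corollary 4.6:** Every $v\in\mathcal Q(\tau)$ belongs to a peak. By safety, the assignment $\alpha$ of that peak takes values in $\sigma(v)$. It satisfies $\psi$, so the denominator of $F_{\varphi|\psi}(v)$ is positive.

Let $P_N(u)$ be the probability of $\varphi$ given $KB$ and $u(W)=u$. By separability, under this conditioning the atoms of the constants in $\varphi$ and $\psi$ have probabilities proportional to $F_\alpha(u)$, subject to $\psi$.

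Suppose $u^N$ are points of models and their distance to $\mathcal Q(\tau)$ tends to 0. Every subsequence has a further subsequence that lies in the region of one cell $C$ and converges to some $v\in\mathcal Q(\tau)$. Then $(C,v)$ is a peak. Safety and Lemma 2.2 give $P_N(u^N)\to F_{\varphi|\psi}(v)$ along that subsequence.

Hence, for every $\eta>0$, there is an open $O\supseteq\mathcal Q(\tau)$ on which $P_N$ is eventually within $\eta$ of the stated interval. GHK's concentration theorem (Theorem 3.13 and Corollary 3.14) says that, for sufficiently small $\tau$ and every such $O$, the fraction of models with $u(W)\in O$ tends to 1. The theorem follows.

The corollary follows using Theorem 3.3(b). With one subscript, $F_{\varphi|\psi}(v_\tau)$ is a bounded definable function of one variable, so it has a limit at 0. ∎

**Verification of Example 4.7:** At a maximum the predicates are independent. Also $r_2=\frac12$, since this both maximizes entropy and relaxes the constraint. With $\delta=|r_1-\frac12|$, it remains to maximize $H_2(\frac12+\delta)+H_2(r_3)$ on the convex set $\delta r_3\ge\sqrt{1/64-\tau}$. For small $\tau\ge0$ there is a unique maximizer. It has $\delta<\frac12$, $r_3<1$, and $\lambda>0$, and it satisfies

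$$\delta\ln\frac{1+2\delta}{1-2\delta}=r_3\ln\frac{r_3}{1-r_3}.\tag{8}$$

Write $M=M^0+2\lambda r_1(dr_2)^2$, where $M^0$ omits the first term of the constraint. The form $M^0$ is positive definite on $T$ by convexity. Negating $P_1$ carries it, and $J$, from one maximum to the other.

Let $\xi_j=2v_j$ on atoms satisfying $P_2$, and $\xi_j=-2v_j$ on the others. Then $\xi\in T$, $dr_2(\xi)=1$, and $M^0(\xi,\cdot)=4\,dr_2$. It follows that

$$\det M_T=(1+\lambda r_1/2)\det M^0_T,\qquad\operatorname{Var}\bigl(dr_2(X)\bigr)=\frac1{4+2\lambda r_1}.$$

Summing over the atom of $c$ gives the displayed weighted average.

For existence we must treat nongeneric $\tau$ as well. The row $J$ is proportional to $\pm r_3\,dr_1+\delta\,dr_3$, so a fixed $k\ne0$ is resonant for at most one value of $\delta/r_3$. Along (8), $r_3$ is an increasing analytic function of $\delta$, and $\delta/r_3$ is nonconstant because it tends to 0 with $\delta$. So each $k\ne0$ is nonresonant for all sufficiently small $\tau>0$.

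Equations (6) and (7) do not use Theorem 3.5(c). The local data vary continuously at $\tau=0$. After identifying the spaces $T$ by a continuous family of isometries, we can therefore use the same $g,\chi,\eta'$ for all small $\tau$. Then $f^\pm$ stay in a bounded set of Schwartz functions, so the terms with $k\ne0$ in (6) have total size tending to 0 with $\tau$. Thus $\limsup_N|\omega_p(N)-1|\to0$ as $\tau\to0$, which proves the first claim.

Now replace $r_3$ by $\frac12$. Then $\delta^2=\frac1{16}-4\tau$, and $J=\mp(\delta/2)\,dr_1$ at $r_\pm$. At both points, $\mu=2/\delta$ gives a resonant vector with $k\cdot v\equiv r_-$. On $T$ we have $\kappa=r_\pm(dr_2)^2$. Up to a common nonzero factor, the coefficients $\gamma_p(r_-)$ are therefore

$$\Bigl(1-\frac{2\pi\sqrt{-1}\,\mu\,r_\pm}{2+\lambda r_\pm}\Bigr)^{-1/2}.$$

These have different limits as $\tau\to0$. If the degree of belief were $b$, then (2) at $\theta=0$ and $\theta=r_-$ would force both $r_+\to b$ and $r_-\to b$. But their limits are $\frac34$ and $\frac14$. ∎

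## Appendix C. Proofs for Section 5

**Proof of Theorem 5.1:** Let $\tilde g(z_0,\dots,z_n)$ be the homogenization of $g(z_1,\dots,z_n)$, and let $L=2\deg g+2\ge4$. The polynomial

$$E(b,z_0,\dots,z_n)=z_0^L+b^2z_0^{L-2}+2(z_0-b)^2\,\tilde g(z_0,\dots,z_n)^2$$

is homogeneous of degree $L$. Take unary predicates $P,Y,B,X_0,\dots,X_n$, and put

$$\zeta=E\bigl(\|B|Y\|_x,\|X_0|Y\|_x,\dots,\|X_n|Y\|_x\bigr)+\bigl\|Y(y)\bigm|Y(x)\wedge(Y(y)\vee X_0(x))\bigr\|_{x,y}.$$

Compute a positive integer $\Lambda$ such that $\eta=2(L+1)/(\Lambda\ln2)$ satisfies $(1-\eta)2^{1/(L+2)}>1$. Define

$$KB_g=\exists x\,(Y(x)\wedge X_0(x))\ \wedge\ \bigl(\|P(x)\|_x+\Lambda\zeta\preceq_1\tfrac14\bigr),$$

and let $\varphi$ be $\neg\exists x\,(Y(x)\wedge B(x))$. Part (a) is immediate.

Fix $\tau_1\le\frac1{12}$. Put $r=\frac14+\tau_1$ and $\lambda=\ln((1-r)/r)\ge\ln2$. In a model, let $t=|Y|$, $b=|Y\cap B|$, and $z_j=|Y\cap X_j|$. Then $z_0\ge1$, and

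$$\zeta=\frac{E(b,z)}{t^L}+\frac{t^2}{t^2+z_0(N-t)}.$$

*The entropy of $Y$.* Put $\theta=t/N$, $\rho=z_0/t$, and $\beta=\theta^{1/(L+1)}$. Considering the cases $\rho\ge\beta$ and $\rho<\beta$ gives

$$\zeta\ge\rho^L+\frac{\theta}{\theta+\rho}\ge\frac{\beta^L}{2}.$$

Also $H_2(\theta)\le\theta(1+\ln(1/\theta))\le(L+1)\beta^L$. Hence

$$H_2(\theta)\le2(L+1)\zeta\le\eta\lambda\Lambda\zeta.\tag{9}$$

This argument applies to all real points of the regions as well.

*The choices of $P$.* Given the other predicates, there are $\sum_{k\le N(r-\Lambda\zeta)}\binom Nk$ choices of $P$. By concavity of $H_2$, this is at most

$$\exp\bigl(NH_2(r)-N\lambda\Lambda\zeta\bigr).$$

When $\zeta\to0$, its largest term shows that it is at least

$$\exp\bigl(NH_2(r)-(1+o(1))N\lambda\Lambda\zeta-O(\ln N)\bigr).$$

*Scores.* Call $\nu=E(b,z)^2/z_0^L$ the *score* of a model. If $z_0\ge2$, then $\nu\ge z_0^L\ge16$. If $z_0=1$, then

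$$E=1+b^2+2(1-b)^2g(z_1,\dots,z_n)^2.$$

If $g$ has a nonnegative integer zero, the least score is thus $\nu_0=1$, attained only with $b=0$. Otherwise it is $\nu_0=4$, attained only with $b=1$. In either case every other score is at least $2\nu_0$. For (c), it suffices to show that almost all models have score $\nu_0$.

Let $c_L=\min_{x>0}(x^{-L}+x^2)$. Rescaling $t$ gives

$$\min_{t>0}\Bigl(\frac E{t^L}+\frac{t^2}{z_0N}\Bigr)=c_L\,\nu^{1/(L+2)}N^{-L/(L+2)}.$$

Let $\zeta_N$ be this value for $\nu=\nu_0$. With $y=t^2/(z_0N)$, we have $\zeta\ge E/t^L+y/(1+y)$. In particular $1/(1+y)\ge1-\zeta$, so $\zeta\ge(1-\zeta)(E/t^L+y)$. Uniformly over models of nonminimal score, it follows that

$$\zeta\ge\bigl(2^{1/(L+2)}-o(1)\bigr)\zeta_N.$$

*Counting.* Divide all counts by $2^{(n+2)N}e^{NH_2(r)}$. For each $t$ there are at most $e^{NH_2(\theta)}$ choices of $Y$. By (9), the models of nonminimal score contribute at most

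$$N\exp\Bigl(-(1-\eta)\bigl(2^{1/(L+2)}-o(1)\bigr)\lambda\Lambda N\zeta_N\Bigr).\tag{10}$$

For a lower bound, fix $(b,z)$ of score $\nu_0$, and round the minimizing $t$ to an integer. Then $t=\Theta(N^{1/(L+2)})$ and $\zeta=(1+o(1))\zeta_N$. Fix $Y$, and fix $B,X_0,\dots,X_n$ inside $Y$ with these sizes. Leave them free outside $Y$. Since $N\zeta_N=\Theta(N^{2/(L+2)})$ dominates $t+\ln N$, these models contribute at least

$$\exp\bigl(-(1+o(1))\lambda\Lambda N\zeta_N\bigr).\tag{11}$$

In particular, $KB_g$ has models of all large sizes. By the choice of $\Lambda$, the ratio of (10) to (11) tends to 0. This proves (c).

*The maximum-entropy point.* Subadditivity of entropy and (9) give, on the regions and hence on their closure,

$$H(u)\le H_2(r)+(n+2)\ln2-(\eta^{-1}-1)H_2(\theta).$$

Here $\theta$ is bounded away from 1, because $\Lambda\beta^L/2\le r$. Let $v$ be the point at which $Y$ has probability 0, $P$ has probability $r$, the other predicates have probability $\frac12$, and all are independent. It is a limit of points of models counted in (11), and $H(v)=H_2(r)+(n+2)\ln2$.

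Any point of the solution space with this entropy has $\theta=0$. Since $P$ has probability at most $r$, equality in subadditivity forces that point to be $v$. Thus $v$ is the unique maximum-entropy point. No atom of $\sigma(v)$ satisfies $Y$, whereas $Y$ is nonempty in every model. This proves (b). ∎
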